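# The Cost of Limited Feedback in Online Attribute Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a question of Blum and Hartline [3] on selling a digital good to a sequence of bidders with values in $[1,h]$. The benchmark cuts the sequence into intervals and uses the best single price in each, but is charged $C$ times the highest bid *of that interval*. Can an online seller be constant-competitive with $C$ constant? We show that the answer depends on how much the seller learns from each bidder. If bids are observed, a constant charge suffices for every fixed ratio above 1. Our main result is that constant-competitive posted prices need $C=\Omega(\log h/\log\log h)$, even when $h$ is known. More generally, suppose that each bidder answers one question with $q+1$ possible answers. For known, large $h$, bids fixed in advance, and any ratio $\beta$ between $1+\delta$ and $(\log h)^{1-\delta}$, the optimal charge is

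$$\Theta_\delta\left(1+\frac{\log h}{\beta\, q\,\log\log h}\right).$$

The lower bound allows arbitrary questions and lets the seller choose the order of the bidders. The matching mechanism only compares each value with $q$ thresholds.

## 1 Introduction

A seller with an unlimited supply of a good meets $n$ bidders in turn. Bidder $t$ has a private value $b_t\in[1,h]$ and buys one unit if the price she is offered is at most $b_t$. Her price must not depend on her own report, which makes honest reporting a dominant strategy. In an *online auction* the seller then learns $b_t$. With *posted prices* the seller learns only whether she bought. The following definition covers the ground between these two models.

**Definition 1. (Mechanism with $q+1$ Answers)** *For each bidder $t$, using $h$, $n$, the earlier answers and its own random coins, the mechanism does the following.*

1. *It chooses a price $z_t$ and a question $f_t$. A question is a function of the value with at most $q+1$ possible answers, and the answer must determine whether the value is at least $z_t$.*
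2. *It sells at price $z_t$ if $z_t\le b_t$.*
3. *It observes $f_t(b_t)$ and nothing else.*

*It is a* $q$-threshold mechanism *if every question compares the value with at most $q$ thresholds, one of which is $z_t$.*

Posted-price mechanisms are the 1-threshold mechanisms. Throughout, the values are fixed before the mechanism tosses its coins, and $\log$ denotes the binary logarithm.

Blum and Hartline [3], improving on [4], gave an online auction that earns any fixed fraction below 1 of the best single-price profit, less $O(h)$. For posted prices they obtained an additive loss of $O(h\log\log h)$. They also introduced *attribute auctions*. In the one-dimensional case the bidders are ordered by a public attribute, and the benchmark may use a different price on each of $m$ intervals. Treating the attribute as time, they obtained a constant ratio with loss $O(mh)$.

This guarantee says nothing about a market whose profit is below $h$, however many bidders it has. The first open problem of [3] therefore asks whether one can be constant-competitive when each interval is charged only in proportion to its own highest bid. For an interval $I$ of bidders, let

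$$\mathrm{OPT}(I)=\max_p\; p\cdot|\{t\in I: b_t\ge p\}|,\qquad h(I)=\max_{t\in I}b_t .$$

**Definition 2. (Local Charges)** *The benchmark with* charge $C$ *is*

$$\mathrm{OPT}^C=\max_{I_1,\dots,I_m}\ \sum_{i=1}^m\big(\mathrm{OPT}(I_i)-C\,h(I_i)\big),$$

*where the maximum is over all partitions of $\{1,\dots,n\}$ into any number of intervals. A mechanism is* $\beta$-competitive with charge $C$ *if its expected profit is at least $\mathrm{OPT}^C/\beta$ on every input.*

Note that the benchmark chooses its partition knowing the charge, and that it pays for every interval, profitable or not. Let $C^*(\beta,q,h)$ be the infimum of the charges with which some mechanism with $q+1$ answers is $\beta$-competitive.

**Theorem 1.1.** *Fix $\delta\in(0,1)$. For all sufficiently large $h$, all integers $q\ge1$ and all $\beta\in[1+\delta,(\log h)^{1-\delta}]$,*

$$C^*(\beta,q,h)=\Theta_\delta\left(1+\frac{\log h}{\beta\, q\,\log\log h}\right).$$

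*The upper bound is attained by a $q$-threshold mechanism. The lower bound holds even if the seller approaches the bidders, once each, in an adaptively chosen order.*

For posted prices and a fixed ratio, the optimal charge is thus $\Theta(\log h/\log\log h)$. With a constant charge, posted prices have ratio $\Omega(\log h/\log\log h)$, which is barely better than the $O(\log h)$ obtained by offering a random power of two. To make both the ratio and the charge constant, $\log\log h-\log\log\log h\pm O(1)$ bits per bidder are necessary and sufficient. This is nearly the length of a bid rounded to a power of two.

The difficulty arises only when limited feedback and local charges are combined. An auction that sees the bids needs only a constant charge and no knowledge of $h$ (Corollary 4.1), which answers the question of [3] for auctions. Posted prices with $h$ known can achieve the global loss $O(mh)$ (Corollary 4.2).

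The closest work after [3] is that of Bubeck, Devanur, Huang and Niazadeh [6]. Against a *fixed* price, they obtain additive losses proportional to that price, up to factors that grow with $h$, for both auctions and posted prices. The pricing lower bounds discussed there, including those from Kleinberg and Leighton [13], give only a constant multiple of the highest bid when the ratio is fixed. Chen, Luo and Wei [7] prove multi-scale and switching bounds for experts under full information, with logarithmic overheads. We know of no earlier superconstant lower bound on local charges.

Feedback between one bit and a full bid has also been studied, for example by Blumrosen, Nisan and Segal [5] for one-shot auctions. Dai, Lin and Slivkins [8] recently showed that, for values in $[0,1]$, menus of two or three lotteries match the regret of full feedback up to logarithmic factors. Their three-option result includes switching prices. Under local charges, by contrast, a constant number of answers improves on posted prices by only a constant factor.

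Our lower bound uses the familiar plan of hiding a good option among many, as in the bandit bounds of [1, 9] and Shamir's bounds for few-bit feedback [14]. Pricing presents an extra obstacle: one low threshold can notice a surge of demand at *every* higher price, which suggests that the seller could find the surge by binary search. We prevent this by masking surges with background demand, while keeping the background cheap enough for the benchmark to pay its charges.

Section 2 recalls the learning tool that we use. Section 3 proves the lower bound and can be read on its own. Section 4 gives a full-information algorithm for local charges, and Section 5 turns it into the matching $q$-threshold mechanism. Section 6 lists open problems.

## 2 Expert Advice with Unequal Ranges

In each round an algorithm chooses a distribution $x_t$ over experts and then sees a nonnegative gain vector $g_t$. Its gain is $\langle x_t,g_t\rangle$. An expert's *score* is its total gain so far. Our expert algorithms compute $x_t$ deterministically from the past, so their guarantees hold for every realized sequence of gain vectors.

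We use the perturbed-leader method of Kalai and Vempala [11], with each expert's perturbation scaled to its range as in the hallucinated-gains auction of [3]. Suppose there are finitely many experts, and that expert $e$ has gains in $[0,c_e]$ with $c_e>0$. Let the $Z_e$ be independent exponential variables with means $c_e/\epsilon$. Given the score vector $S$, algorithm HG puts on $e$ the probability $x_e(S)$ that $e$ maximizes $S_e+Z_e$. The next lemma is essentially from [3].

**Lemma 2.1.** *At any time, if the highest score is $s$, then HG has gained at least $(1-\epsilon)s-\sum_e c_e/\epsilon$.*

*Proof.* Let $\Phi(S)=\mathbf E\max_e(S_e+Z_e)$. Then $\Phi(0)\le\sum_ec_e/\epsilon$ and $\Phi(S)\ge\max_eS_e$. In one round the maximum rises by at most the gain of the new leader, so

$$\Phi(S+g)-\Phi(S)\le\sum_e g_e\,x_e(S+g).$$

For every real $y$ we have $\Pr[Z_e\ge y-c_e]\le \exp(\epsilon)\Pr[Z_e\ge y]$. Conditioning on the other perturbations gives $x_e(S+g)\le \exp(\epsilon)\,x_e(S)$. Now sum over the rounds. □

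## 3 A Lower Bound for Limited Feedback

We use about $\log h/\log\log h$ value levels, separated by polylogarithmic factors. The background values follow the equal-revenue distribution on these levels, which is standard in lower bounds for digital goods [10]. On top of the background we plant short surges at every level. If a question gives some level the same answer as a lower level, then a surge at the higher level is drowned out by the background at the lower one. One question can therefore monitor only $q$ levels, and most surges end before the seller notices them.

Let $h$ be large, let $\ell=\lceil\log h\rceil$, and suppose $1\le C\le\ell$. Set

$$k=2\lceil C\rceil,\qquad\lambda=\ell^3,\qquad B=4\ell^6,\qquad N=\lfloor\log_Bh\rfloor,\qquad n=kB^N/\lambda .$$

Then $2\le k\le\min(4C,2\ell)$ and $2\le N\le\ell-1$. For $j=1,\dots,N$, divide the bidders into consecutive *blocks of level $j$*, each of length $kB^j/\lambda$. These lengths are integers, and the blocks of different levels are nested.

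**Definition 3. (Masked Surges)** *Values are generated by the following independent choices.*

1. *Each block is* hot *with probability $1/N$, and* cold *otherwise.*
2. *Each bidder $t$ draws a background value $U_t\in\{1,B,\dots,B^N\}$ with $\Pr[U_t\ge B^j]=B^{-j}$.*
3. *For each hot block containing her, say of level $j$, she tosses a coin that succeeds with probability $r_j=\lambda/B^j$.*

*Her value $b_t$ is the maximum of $U_t$ and the numbers $B^j$ whose coins succeeded.*

Given which blocks are hot, the values are independent. Also $\sum_jr_j\le2\lambda/B\le1/2$.

**Lemma 3.1.** $\mathbf E[\mathrm{OPT}^C]\ge\lambda n/4$.

*Proof.* Partition the bidders into the maximal hot blocks and singletons. Condition on which blocks are hot, and let $Q$ be a maximal hot block, of level $j$. The price $B^j$ earns at least $\lambda|Q|=kB^j$ on $Q$ in expectation. No hot block of higher level meets $Q$, so

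$$C\,h(Q)\le CB^j+C\sum_{t\in Q}U_t\le\frac{\lambda|Q|}{2}+C\sum_{t\in Q}U_t .$$

A singleton $t$ outside the hot blocks is charged $CU_t$. Each bidder lies in a hot block with probability $1-(1-1/N)^N>0.6$, and $\mathbf E[U_t]\le N+1\le\ell$. Hence $\mathbf E[\mathrm{OPT}^C]\ge(0.3\lambda-\ell^2)n\ge\lambda n/4$. □

Now fix a deterministic mechanism with $q+1$ answers, which may choose the order of the bidders adaptively. Say that a question $f$ *exposes* level $j\ge1$ if

$$f(B^j)\notin\{f(B^i):0\le i<j\}.$$

The exposed levels have distinct answers, all different from $f(1)$. So a question exposes at most $q$ levels.

For a block $Q$ of level $j$, let $X_Q$ count the bidders of $Q$ who are offered a price in $(B^{j-1},B^j]$. Let $Y_Q$ count those whose question exposes level $j$. Summing over the blocks of all levels, we always have

$$\sum_QX_Q\le n,\qquad\sum_QY_Q\le qn.\tag{3.1}$$

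**Lemma 3.2.** *For every block $Q$,*

$$\mathbf E[X_Q\mid Q\text{ hot}]\le\mathbf E[X_Q+kY_Q\mid Q\text{ cold}]+|Q|/\ell .$$

*Proof.* Let $Q$ have level $j$, and condition on the status of all other blocks. We may draw each value at the moment its bidder is approached. Consider three experiments, which differ in when a bidder of $Q$ tosses the level-$j$ coin:

- in experiment 0, never;
- in experiment 1, exactly when her question exposes level $j$;
- in experiment 2, always.

Experiments 0 and 2 are the cold and hot cases. Let $P_0,P_1,P_2$ be the laws of the sequence of answers. This sequence determines $X_Q$ and $Y_Q$.

Couple experiments 0 and 1 so that they agree until one of the additional coins succeeds. A union bound along the run of experiment 0 gives

$$d_{TV}(P_0,P_1)\le r_j\,\mathbf E_0[Y_Q].\tag{3.2}$$

Experiments 1 and 2 differ only when a bidder of $Q$ is asked a question $f$ that does not expose level $j$. Let $V$ be her value without the level-$j$ coin. Let $\mu$ be the law of $f(V)$, and let $\nu$ be the law of $f(\max(V,B^j))$. Her answer has law $\mu$ in experiment 1 and law $\mu'=(1-r_j)\mu+r_j\nu$ in experiment 2.

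For $y\ne f(B^j)$ we have $\nu(y)\le\mu(y)$. The remaining answer $y=f(B^j)$ equals $f(B^i)$ for some $i<j$. Her background value is $B^i$ with probability at least $B^{-i}/2$, and independently all her other coins fail with probability at least $1/2$. So $\mu(y)\ge B^{1-j}/4$. Thus $\nu(y)\le4B^{j-1}\mu(y)$ for every $y$, and

$$\mathrm{KL}(\mu'\|\mu)\le\chi^2(\mu'\|\mu)=r_j^2\,\chi^2(\nu\|\mu)\le4r_j^2B^{j-1}=\frac{4r_j\lambda}{B}.$$

There are at most $|Q|=k/r_j$ such steps. The chain rule gives $\mathrm{KL}(P_2\|P_1)\le4k\lambda/B\le2/\ell^2$, so by Pinsker's inequality

$$d_{TV}(P_1,P_2)\le1/\ell.\tag{3.3}$$

Since $0\le X_Q\le|Q|$, the bounds (3.2) and (3.3) yield $\mathbf E_2[X_Q]\le\mathbf E_0[X_Q]+k\,\mathbf E_0[Y_Q]+|Q|/\ell$. Finally, average over the status of the other blocks, which is independent of the status of $Q$. □

**Theorem 3.1.** *Let $h$ be sufficiently large and let $\beta,C,q\ge1$. Suppose a mechanism with $q+1$ answers is $\beta$-competitive with charge $C$. Then*

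$$\beta\,C\,q\ \ge\ \frac{\log h}{448\log\log h}.$$

*This holds even if the mechanism approaches the bidders, once each, in an adaptively chosen order.*

*Proof.* The claim is trivial if $C>\ell$. Otherwise draw the values as in Definition 3. It suffices to bound the expected profit of a deterministic mechanism.

Condition on which blocks are hot and on the history before a bidder is approached. A price at most 1 earns at most 1, and a price above $B^N$ earns nothing. A price in $(B^{j-1},B^j]$ earns in expectation at most

$$B^j\Pr[b_t\ge B^j]\le1+\lambda\cdot\mathbf 1[\text{her level-}j\text{ block is hot}]+B^j\sum_{i>j}r_i .$$

The last term is at most 1. So the expected profit $\Pi$ satisfies

$$\Pi\le2n+\frac\lambda N\sum_Q\mathbf E[X_Q\mid Q\text{ hot}].$$

A block is cold with probability at least $1/2$, so conditioning on this at most doubles the expectation of a nonnegative variable. Also $\sum_Q|Q|=Nn\le\ell n$. By Lemma 3.2 and (3.1),

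$$\Pi\le2n+\frac\lambda N\,(2n+2kqn+n)\le\frac{(4+2kq)\lambda n}{N}\le\frac{16\,Cq\,\lambda n}{N}.$$

Comparing with Lemma 3.1 gives $\beta\ge N/(64Cq)$. For large $h$ we have $N\ge\log h/(7\log\log h)$. □

## 4 An Online Auction with Constant Charge

We now show that local charges cost only a constant under full information. The result is stated for general experts, because Section 5 applies it to estimated gains.

Suppose each expert $p$ has a known finite set $V_p\subset[1,\infty)$ of possible nonzero gains. Let $c_p(u)$ be the largest element of $V_p$ that is at most $u$, or 0 if there is none. Call the experts *$\kappa$-thin* if $\sum_pc_p(u)\le\kappa u$ for all $u>0$. The *size* of round $t$ is $\max_pg_t(p)$, which we assume is finite. For an interval $I$, let $\sigma(I)$ be the largest size in $I$, and let $G(I)=\max_p\sum_{t\in I}g_t(p)$.

The attribute auction of [3] restarts HG whenever the best score reaches a fixed multiple of $h$. We do this at every scale, and let each scale treat the algorithm for the next lower scale as one more expert. (Kapralov and Panigrahy [12] use a similar stacking across time scales.) Small losses at each scale could compound. To prevent this, a scale stays inactive until it sees a round of its own size. Fix $\epsilon\in(0,1/2]$ and set

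$$c_0=\frac{\kappa+1}{\epsilon},\qquad c_1=2(c_0+1),\qquad K=\frac{c_1}{\epsilon},\qquad c_2=8(K+2)+c_1 .$$

**Definition 4. (Nested Hallucinated Gains)** *$\mathrm{NHG}_{-1}$ follows a fixed expert. For $j\ge0$ and $u=2^j$, algorithm $\mathrm{NHG}_j$ handles rounds of size at most $u$. Call a round* big *if its size exceeds $u/2$, and* small *otherwise. The algorithm repeats the following epoch.*

1. *(Quiet stage) Follow a fresh copy of $\mathrm{NHG}_{j-1}$ up to and including the first big round.*
2. *(Alert stage) Follow a fresh copy of* HG*. Its experts are those $p$ with $c_p(u)>0$, with ranges $c_p(u)$, and one further expert $\star$ with range $u$. Expert $\star$ simulates $\mathrm{NHG}_{j-1}$, started afresh at the beginning of the stage and after every big round. The stage ends when some score reaches $Ku$.*

*All $\mathrm{NHG}_j$ with $2^j$ at least the largest size so far propose the same distribution.* NHG *plays this distribution.*

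Fix a partition $I_1,\dots,I_m$, and let $p_t$ be a best expert for the interval containing $t$. Give the *cut* between $I_i$ and $I_{i+1}$ a weight $\omega$, equal to $\max(\sigma(I_i),\sigma(I_{i+1}))$ rounded up to a power of two. The weight is 0 if both sizes are 0. A *window* is any set of consecutive rounds, and a cut is *inside* it if the rounds on both sides of the cut belong to it. Put

$$v_j(F)=(1-2\epsilon)\sum_{t\in F}g_t(p_t)-c_2\sum_{\text{cuts inside }F}\min(\omega,2^j).$$

Then $v_j\le v_{j-1}$. Also, if $F$ is split into windows, $v_j(F)$ is at most the sum of their values.

**Lemma 4.1.** *If all rounds of a window $F$ have size at most $2^j$, then a fresh copy of $\mathrm{NHG}_j$ gains at least $v_j(F)-c_12^j$ on $F$.*

*Proof.* We use induction on $j$. For $j=-1$ all gains are zero and the claim holds.

Let $j\ge0$ and $u=2^j$, and consider one epoch. Let $F_0$ consist of its rounds before its first big round, and let $F_1$ be the rest. Let $s$ be the highest score at the end of its alert stage, with $s=0$ if that stage is empty. Then $s\le(K+1)u$, and $s\ge Ku$ in every epoch but the last. We claim that

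$$v_j(F_1)\le(1-2\epsilon)s+u.\tag{4.1}$$

On a subwindow of $F_1$ with no cut inside, the comparator uses one expert and so gains at most $s+u$. This proves (4.1) if no cut is inside $F_1$.

Otherwise, call a cut *heavy* if $\omega\ge u$, and let $r$ be the number of heavy cuts inside $F_1$. Both cuts bounding an interval that contains a big round are heavy. Since $F_1$ starts with a big round, $r\ge1$. Since nonzero weights are powers of two,

$$v_j(F_1)=v_{j-1}(F_1)-c_2ru/2.$$

Consider the maximal runs of small rounds in $F_1$ that have a cut inside. Each such run is preceded by a big round. The first cut after that round is heavy, and it comes before the last round of the run. So there are at most $r$ such runs. On each of them $\star$ runs a fresh copy of $\mathrm{NHG}_{j-1}$ and gains at most $s$. By induction, each has $v_{j-1}$-value at most $s+c_1u/2$.

Removing these runs leaves at most $r+1$ windows. Every cut inside one of these windows is adjacent to a big round, and is therefore heavy. So they split into at most $2r+1$ windows with no cut inside. Hence

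$$v_{j-1}(F_1)\le r(s+c_1u/2)+(2r+1)(s+u)\le ru\big(4(K+2)+c_1/2\big)=c_2ru/2 .$$

Thus $v_j(F_1)\le0$, which proves (4.1).

Apply the induction hypothesis to $F_0$ and Lemma 2.1 to the alert stage. The epoch gains at least

$$v_{j-1}(F_0)-c_1u/2+(1-\epsilon)s-c_0u\ \ge\ v_j(F_0)+v_j(F_1)+\epsilon s-c_1u .$$

The term $\epsilon s-c_1u$ is nonnegative in every epoch but the last, where it is at least $-c_1u$. Summing over the epochs completes the induction. □

**Theorem 4.1.** *For $\kappa$-thin experts, every gain sequence and every partition into intervals,* NHG *gains at least*

$$(1-2\epsilon)\sum_iG(I_i)-O\!\left(\frac{\kappa+1}{\epsilon^2}\right)\sum_i\sigma(I_i).$$

*Proof.* We may assume some gain is nonzero. Apply Lemma 4.1 to the whole sequence, with the least admissible $j$. Then $2^j\le2\sum_i\sigma(I_i)$, and the cut weights sum to at most $4\sum_i\sigma(I_i)$. □

**Corollary 4.1.** *For every $\epsilon\in(0,1/3)$ there is an online auction, not depending on $h$, whose expected profit is at least $(1-3\epsilon)\sum_i\mathrm{OPT}(I_i)-O(\epsilon^{-3})\sum_ih(I_i)$ for every partition.*

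*Proof.* Take the prices $p=(1+\epsilon)^i$, $i\ge0$, as experts, with $g_t(p)=p\cdot\mathbf 1[b_t\ge p]$. They are $(2/\epsilon)$-thin, $G(I)\ge\mathrm{OPT}(I)/(1+\epsilon)$, and $\sigma(I)\le h(I)$. □

**Corollary 4.2.** *For every $\epsilon\in(0,1/4)$ and known $h$, some posted-price mechanism has expected profit at least $(1-4\epsilon)\sum_i\mathrm{OPT}(I_i)-O_\epsilon(mh)$ for every $m$ and every partition into $m$ intervals.*

*Proof.* As in [3], we explore high prices more often. Restrict the same prices to $[1,h]$, and let $Z=\sum_p\sqrt p=O(\sqrt h/\epsilon)$. In each round, explore price $p$ with probability $\epsilon\sqrt p/Z$. With the remaining probability $1-\epsilon$, follow NHG. Report to NHG a gain of $Z\sqrt p/\epsilon$ for an explored price $p$ that sells, and zero in all other cases. These estimates are unbiased and $O(1/\epsilon)$-thin, and every size is $O(h/\epsilon^2)$. Take expectations in Theorem 4.1. □

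## 5 Matching the Lower Bound

Exploring all prices uniformly and applying Theorem 4.1 gives posted prices a charge of $O(\log h)$. To save the last factor of $\log\log h$, we group the prices into bands of polylogarithmic ratio. The lowest price of each band is tested often. When such a test succeeds, we test the whole band often for a while. Only a few bands can receive this attention at once, so choosing them is a kind of weighted caching problem.

In this section we also allow bids equal to 0. Fix $\epsilon\in(0,1/12]$, let $L=\log h$, and let $P$ be the set of powers of $1+\epsilon$ in $[1,h]$. Set

$$w=\lceil\log_{1+\epsilon}L^{1/6}\rceil,\quad W=(1+\epsilon)^w,\quad N=\lfloor\log_Wh\rfloor+1,\quad A=N^{2/3},\quad M=\lceil WA\rceil .$$

Then $W=\Theta(L^{1/6})$, $N=\Theta(L/\log L)$ and $|P|\le Nw$. We take $h$ large enough, in terms of $\epsilon$, that $W\ge\max(2,w)$ and $2(M+1)w\le N$. For $0\le j<N$, *band $j$* is $P\cap[W^j,W^{j+1})$, and its *sentinel* is $W^j$.

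### 5.1 Choosing the bands to watch

In each round some bands raise *alarms*. For now we assume only that band $j$ can raise an alarm in round $t$ only if $b_t\ge W^j$. Each alarm of band $j$ advances a clock by $W^j$. Let $\tau_t$ be the clock after round $t$, with $\tau_0=0$.

**Definition 5. (Watch Rule)** *Band $j$ is* $T$-recent *in round $t$ if it raised an alarm in some round $s<t$ with $\tau_{t-1}-\tau_s\le TW^j$. For each $T\in\{A,A^2\}$, the $M+1$ highest $T$-recent bands are* watched *(all of them, if there are fewer). An alarm from an unwatched band is a* miss.

Fix a partition, and write $h_i=h(I_i)$ and $H=\sum_ih_i$. Let $J_i=\lfloor\log_Wh_i\rfloor$, with $J_i=-1$ if $h_i=0$. The *top bands* of $I_i$ are those of $J_i-1$ and $J_i$ that are nonnegative. Let $\mu_{ij}$ be the number of misses of band $j$ during $I_i$.

**Lemma 5.1.** *For every sequence of alarms,*

$$\sum_i\ \sum_{j\text{ top in }I_i}\min(h_i,W^{j+1})\,\mu_{ij}\ \le\ 14H+2W\tau_n/A^2 .$$

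*Proof.* Call a round of $I_i$ *$T$-crowded* if at least $M$ bands above $J_i$ are $T$-recent in it. Those bands raise no alarms during $I_i$, so the $T$-crowded rounds form a prefix of $I_i$. If this prefix runs from round $t$ to round $t'$, associate with it the clock segment $[\tau_{t-1},\tau_{t'-1}]$. Let $D_i(T)$ be the length of the segment, or 0 if the prefix is empty. We first show that

$$\sum_iD_i(T)\le2TH/M.\tag{5.1}$$

For each interval $I_{i'}$ and each band $j$ with an alarm in it, mark the range $[\tau_s,\tau_s+TW^j]$, where $s$ is the round of that band's last alarm in $I_{i'}$. The marked ranges have total length at most $\sum_{i'}\sum_{j\le J_{i'}}TW^j\le2TH$. A band above $J_i$ that is $T$-recent in round $t'$ raised its latest alarm in an earlier interval, and the corresponding range contains the whole segment of $I_i$. So every segment is covered at least $M$ times. The segments have disjoint interiors, and (5.1) follows.

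Let $j$ be a top band of $I_i$, and let $T\in\{A,A^2\}$. In a round of $I_i$ that is not $T$-crowded, at most $M$ bands above $j$ are $T$-recent. So if $j$ misses in such a round, it is not $T$-recent: the clock has advanced by more than $TW^j$ since its previous alarm, if there was one. Let $\Delta_i$ be the total advance of the clock during $I_i$. We count the misses of $j$ in three groups.

- In $A$-crowded rounds there are at most $1+D_i(A)/W^j$, since each miss advances the clock by $W^j$.
- In rounds that are $A^2$-crowded but not $A$-crowded there are at most $1+D_i(A^2)/(AW^j)$.
- In rounds that are not $A^2$-crowded there are at most $1+\Delta_i/(A^2W^j)$.

Therefore

$$\min(h_i,W^{j+1})\,\mu_{ij}\le3h_i+W\big(D_i(A)+D_i(A^2)/A+\Delta_i/A^2\big).$$

Sum over the intervals and their top bands. By (5.1) the total is at most $6H+8WAH/M+2W\tau_n/A^2$, and $M\ge WA$. □

### 5.2 The mechanism

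Put $a=\max(1,2N/q)/\epsilon$ and $a'=\max(1,|P|/q)/\epsilon$. Note that $a'\le wa$.

**Definition 6. (Sentinel Mechanism)** *Before each round, form a list of $2N$ slots. Each price that is a sentinel or lies in a watched band occupies one slot and is called* listed*. The other slots hold dummy copies of the price 1, whose answers are ignored. Then do one of the following.*

1. *With probability $\epsilon$, test a uniformly random set of $\min(q,2N)$ slots, and offer the price in a uniformly random one of them. Set $\hat g_t(p)=ap$ for each tested listed price $p\le b_t$. A band raises an alarm if its sentinel is among these prices.*
2. *With probability $\epsilon$, test a uniformly random set of $\min(q,|P|)$ prices of $P$, and offer any one of them. Set $\hat g_t(p)=a'p$ for each tested unlisted price $p\le b_t$.*
3. *Otherwise, offer a price drawn from the distribution of* NHG.

*All other entries of $\hat g_t$ are zero. Pass $\hat g_t$ to* NHG*, run on the experts $P$ with $V_p=\{ap,a'p\}$.*

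The list has enough slots because $2(M+1)w\le N$. The experts are $(4/\epsilon)$-thin. A given slot is tested in Step 1 with probability $1/a$, and a given price is tested in Step 2 with probability $1/a'$. So, given the past, $\hat g_t(p)$ has expectation $p\cdot\mathbf 1[b_t\ge p]$.

**Theorem 5.1.** *Let $\epsilon\in(0,1/12]$, and let $h$ be sufficiently large in terms of $\epsilon$. For every $q\ge1$, all bids in $\{0\}\cup[1,h]$ and every partition, the Sentinel Mechanism has expected profit at least*

$$(1-6\epsilon)\sum_i\mathrm{OPT}(I_i)-O\!\left(\epsilon^{-5}\Big(1+\frac{\log h}{q\log\log h}\Big)\right)\sum_ih(I_i).$$

*Proof.* Let $\Pi$ be the expected profit, and let $G$ and $\sigma$ refer to the estimates $\hat g_t$. By unbiasedness, Step 3 earns $1-2\epsilon$ times the expected gain of NHG, and $\mathbf E[G(I)]\ge\mathrm{OPT}(I)/(1+\epsilon)$. Theorem 4.1 gives

$$\Pi\ge(1-5\epsilon)\sum_i\mathrm{OPT}(I_i)-O(\epsilon^{-3})\,\mathbf E\sum_i\sigma(I_i).\tag{5.2}$$

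It remains to bound the sizes. During $I_i$, the estimate of a listed price is at most $ah_i$. So is the estimate of any price $p\le h_i/w$, because $a'\le wa$. Any other price with a nonzero estimate is unlisted and lies in $(h_i/w,h_i]$. Since $w\le W$, it belongs to an unwatched top band of $I_i$. Hence

$$\sigma(I_i)\le ah_i+\sum_{j\text{ top in }I_i}\ \sum_{\substack{t\in I_i\\ j\text{ unwatched at }t}}\ \sum_{p\in\text{band }j}\hat g_t(p).$$

Given the past, the innermost sum has expectation at most $(2/\epsilon)\min(h_i,W^{j+1})\,\mathbf 1[b_t\ge W^j]$. In the same round, the unwatched band $j$ misses with probability $\mathbf 1[b_t\ge W^j]/a$. Thus the terms belonging to $(i,j)$ have total expectation at most $(2a/\epsilon)\min(h_i,W^{j+1})\,\mathbf E[\mu_{ij}]$. By Lemma 5.1,

$$\mathbf E\sum_i\sigma(I_i)\le\frac{29a}{\epsilon}H+\frac{4W}{\epsilon A^2}\,a\,\mathbf E[\tau_n].$$

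The clock is paid for by sales at the sentinels. Let $R=\sum_t\sum_jW^j\,\mathbf 1[b_t\ge W^j]$, so that $a\,\mathbf E[\tau_n]=R$. In every round, Step 1 offers each sentinel with probability at least $\epsilon/(2N)$. So $\Pi\ge\epsilon R/(2N)$, and

$$\mathbf E\sum_i\sigma(I_i)\le\frac{29a}{\epsilon}H+\frac{8W}{\epsilon^2N^{1/3}}\,\Pi .$$

Now $W/N^{1/3}\to0$ as $h\to\infty$. For large $h$, substituting into (5.2) therefore gives

$$(1+\epsilon)\Pi\ge(1-5\epsilon)\sum_i\mathrm{OPT}(I_i)-O(a\epsilon^{-4})H .$$

The theorem follows from the values of $a$ and $N$. □

### 5.3 The dependence on the ratio

*Proof of Theorem 1.1.* For the lower bound, suppose a mechanism is $\beta$-competitive with charge $C$. Take a single bidder with $\Pr[b\ge x]=1/x$ for $x\in[1,h]$. Every price earns at most 1 in expectation, while $\mathbf E[\mathrm{OPT}^C]=(1-C)(1+\ln h)$. Since $\beta\le(\log h)^{1-\delta}$, this forces $C\ge1/2$ for large $h$. The mechanism is also $\beta$-competitive with charge $2C\ge1$, so Theorem 3.1 gives $C=\Omega(\log h/(\beta q\log\log h))$.

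For the upper bound with $\beta\le4$, use Theorem 5.1 with $\epsilon=\delta/12$, for which $1-6\epsilon\ge1/(1+\delta)$.

For $\beta>4$, let $r=\lfloor\beta/2\rfloor$ and $g=h^{1/r}$. Then $\log g\ge L^\delta$, so $g$ is large. Choose $s\in\{0,\dots,r-1\}$ uniformly, and run the Sentinel Mechanism with $\epsilon=1/12$, scaled to the range $[g^s,g^{s+1}]$. All its thresholds lie in this range. It therefore behaves as if bids below $g^s$ were 0 and bids above $g^{s+1}$ were $g^{s+1}$.

Let $\mathrm{OPT}^{(s)}$ and $h^{(s)}$ refer to these modified bids. For every interval $I$, the best price lies in one of the ranges, so $\sum_s\mathrm{OPT}^{(s)}(I)\ge\mathrm{OPT}(I)$. A geometric sum gives $\sum_sh^{(s)}(I)\le3h(I)$. Averaging Theorem 5.1 over $s$, the expected profit is at least

$$\frac1{2r}\sum_i\big(\mathrm{OPT}(I_i)-C\,h(I_i)\big),\qquad\text{where }C=O\!\left(1+\frac{L/r}{q\,\delta\log L}\right).$$

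Since $\beta/2\le2r\le\beta$ and profit is nonnegative, the mechanism is $\beta$-competitive with the claimed charge. □

## 6 Conclusions and Open Problems

The per-interval charge $O(h)$ of [3] can be replaced by a constant multiple of each interval's own highest bid when the seller sees the bids. For posted prices with a fixed ratio, the same improvement costs a factor of $\Theta(\log h/\log\log h)$. In the range of Theorem 1.1, this factor can be divided among the ratio, the charge and the number of answers, but it cannot be avoided.

Several questions remain.

1. How does the optimal charge depend on $\epsilon$ when the ratio is $1+\epsilon$? We have not optimized the powers of $1/\epsilon$.
2. With a constant charge, the best posted-price ratio lies between $\Omega(\log h/\log\log h)$ and $O(\log h)$. This is outside the range of Theorem 1.1. Is a random price optimal there up to a constant factor?
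3. Our lower bound lets the seller approach each bidder once. Does it survive if the seller may return to a bidder, subject to the same total number of bits per bidder?
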